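# Classical Inference for Misspecified Models After Any Bandit Algorithm, in Almost Every Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald intervals can lose coverage on bandit data. Under misspecification, the known remedies assume that the policy converges or reweight each round to stabilize its variance. We prove that, for any fixed algorithm that gathers enough information, a persistent loss of coverage is confined to a null set of environments. Outside this set, classical inference is calibrated when coverage is averaged over horizons on a logarithmic scale, even after data-dependent selection. This yields an adaptive version of White's theorem for least squares, with no propensities and no policy convergence. For off-policy $M$-estimation, the doubly robust interval that treats the log as i.i.d. is calibrated and attains the efficiency bound of the realized average policy. No valid interval is shorter on average. The results follow from a finite-sample exponential inequality, and they are sharp in two respects. The exact threshold for the averaging window is $\log(T/T_0)\gg\log\log T$, and the environments with coverage error $\delta$ have worst-case Hausdorff codimension of order $\delta^2$. In contrast, unstabilized per-round inverse propensity weighting can undercover in every environment.

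## 1 Introduction

A bandit algorithm chooses each action after seeing the earlier outcomes, so its design is correlated with the noise. Least squares remains asymptotically normal if the Gram matrix is asymptotically deterministic (Lai and Wei, 1982), but this fails for standard algorithms when arms are tied (Zhang et al., 2020). One might hope that ties are the only obstacle. Misspecification casts doubt on that hope, because an algorithm with a wrong reward model can oscillate or settle on a random limit (Guo and Xu, 2025).

With independent data, misspecification is handled by White's theorem: least squares with a sandwich variance covers a projection parameter (White, 1982). Leiner, Dunn and Ramdas (2025) point out that adaptive sampling has no counterpart of this theorem. They define a projection under a fixed evaluation policy and estimate it with scores that are weighted by inverse propensities and stabilized round by round, building on Hadad et al. (2021) and Bibaut et al. (2021). They leave open whether the propensities can be estimated, whether the data can be reused for variance estimation, and what efficiency is possible.

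Leiner et al. (2026) remove the need for auxiliary data and again list efficiency and unknown propensities as open. Shen et al. (2026) show that i.i.d.-efficient estimators remain efficient if the design is stable in the direction of the target. Li and Simchi-Levi (2026) give a lower bound at the expected average propensity and construct designs that approach it. These results do not say what classical inference does after an arbitrary, non-convergent algorithm, or how large the set of environments where it fails can be.

### 1.1 Our Contributions

We fix the algorithm and let the environment vary. Our main result, Theorem 1, shows that coverage errors at different horizons then cancel at a sub-Gaussian rate, even for intervals chosen after seeing the data. Theorem 2 deduces the analogue of White's theorem. Theorem 3 answers the three questions above for almost every environment, on average over horizons. Theorem 4 shows that neither qualification can be dropped for the classical interval.

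Several older ideas enter the argument. Le Cam (1953) confined superefficiency to a null set. For parametric experiments, it is known that locally quadratic likelihoods with limit laws are mixed normal at almost every parameter; see Davies (1985), Jeganathan (1995) and Le Cam and Yang (2000). Woodroofe (1989) used Stein's identity under a prior to expand the prior-averaged coverage in sequentially designed linear models, and our Lemma 1 is a version of his device. Du, Nair and Janson (2025) prove a Bernstein–von Mises theorem without stability, and observe in a two-batch example that frequentist failure appears to be local to ties.

Those results concern correctly specified parametric models, and they assume a limit law or describe a prior average or a posterior. Ours hold at individual environments, assume no limit law, allow nonparametric misspecification, and quantify the exceptions. Logarithmic averaging comes from the almost sure central limit theorem (Brosamler, 1988; Schatte, 1988), and calibration under selection comes from Dawid (1982).

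### 1.2 Paper Outline

Section 2 defines the targets and the two qualifications. Section 3 gives the main inequality and treats least squares. Section 4 treats off-policy $M$-estimation, Section 5 proves sharpness, and Section 6 concludes. The proofs are in the Appendix.

### 1.3 Notation

We write $\Phi(Q)$ and $\Phi h$ for the standard normal probability of a set $Q$ and expectation of a function $h$. The normal density is $\phi$, and $q_\alpha$ is its upper $\alpha/2$ quantile. The derivative in direction $v$ is $\partial_v$, and $\dim$ is Hausdorff dimension. The law of $O=(X,A,Y)$ under a policy $\pi$ is $P^\pi$, and $P^\circ$ is its law under uniformly random actions. For functions, $\|\cdot\|$ is the $L_2(P^\circ)$ norm. The constants $c,C>0$ may change from line to line.

## 2 Problem Setup

An *environment* $P$ consists of a context law $p(dx)$ and outcome laws $p(dy\mid x,a)$ for $a\in\{1,\dots,K\}$. Let $O_t=(X_t,A_t,Y_t)$, and let $\mathcal H_n$ be generated by $O_1,\dots,O_n$ and the algorithm's random seed.

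**Assumption 1.** Given $\mathcal H_{t-1}$, the law of $O_t$ is $p(dx)\,\pi_t(a\mid x)\,p(dy\mid x,a)$, where $\pi_t$ is $\mathcal H_{t-1}$-measurable.

The *algorithm* is the map from histories to policies. It runs indefinitely and is the same in all environments. It may be deterministic, discontinuous or adversarial.

**Almost every environment.** Take any base environment $P$ and functions $b_j(x)$, $r_j(x,a,y)$ for $j\le k\le\infty$, with $\sum_j(\|b_j\|_\infty+\|r_j\|_\infty)\le B$. For $u\in[0,1]^k$ define the environment $P_u$ by

$$p_u(dx)\propto e^{u^\top b(x)}p(dx),\qquad p_u(dy\mid x,a)\propto e^{u^\top r(x,a,y)}p(dy\mid x,a).\tag{1}$$

We also use $P_u$ and $E_u$ for the whole run in this environment. "Almost every $u$" refers to product Lebesgue measure. The family is *rich* if the pairs $(b_j,r_j)$ span a dense subspace of $L_2(p)\times L_2(P^\circ)$.

The analyst does not know or use the family. The base is arbitrary and $B$ may be as small as we like, so this notion of "almost every" is in the spirit of prevalence (Hunt, Sauer and Yorke, 1992).

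**Averaging over horizons.** For integers $0\le T_0<T$ put

$$\Lambda=\sum_{T_0<n\le T}\frac1n,\qquad \langle a\rangle_{T_0,T}=\frac1\Lambda\sum_{T_0<n\le T}\frac{a_n}{n}.$$

A sequence of windows $(T_0(T),T]$ is *long* if $\Lambda/\log\log T\to\infty$. An example is $(T^{0.99},T]$. We write $a_n\rightsquigarrow a$ if $\langle a\rangle_{T_0,T}\to a$ along every long sequence. Ordinary convergence implies this.

**Targets.** The off-policy target of Leiner, Dunn and Ramdas is

$$\theta^\star=\arg\max_{\theta\in\Theta}P^{\pi_e}m_\theta,$$

where $\pi_e$ is a fixed evaluation policy and $m_\theta$ is a working criterion. For least squares we also consider the projection on the realized design. With features $z_t=z(X_t,A_t)\in\mathbb R^d$, Gram matrix $\Gamma_n=\sum_{t\le n}z_tz_t^\top$ and true regression function $\mu$, this is

$$\theta_n^{\rm on}=\Gamma_n^{-1}\sum_{t\le n}z_t\,\mu(X_t,A_t).$$

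It is the usual fixed-design target and requires no overlap.

## 3 Main Results

Let $k$ be finite. The likelihood ratio $L_n(u)=dP_u/dP_0$ on $\mathcal H_n$ does not involve the algorithm. Its score and observed information are

$$S_n(u)=\sum_{t\le n}s_u(O_t),\qquad s_u=b-E_ub+r-E_u[r\mid X,A],$$

$$J_n(u)=n\,\mathrm{Cov}_u(b)+\sum_{t\le n}\mathrm{Cov}_u(r\mid X_t,A_t).$$

At each horizon $n$, the analyst chooses a unit vector $v_n$ and a closed interval $Q_n\subset[-R,R]$, possibly empty. Both may depend on all of $\mathcal H_n$. Define

$$\sigma_n^2(u)=v_n^\top J_n(u)v_n,\qquad Z_n(u)=v_n^\top S_n(u)/\sigma_n(u).$$

Fix $\kappa\ge1$ and $\gamma\in(0,1]$. The event that information has grown polynomially in the chosen direction is

$$\mathcal E_n=\left\{1+v_n^\top J_m(0)v_n\le\kappa(m/n)^\gamma\,v_n^\top J_n(0)v_n\ \text{ for all }1\le m\le n\right\}.$$

The calibration error at horizon $n$ is

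$$\xi_n=\mathbf 1_{\mathcal E_n}\big(\mathbf 1\{Z_n(u)\in Q_n\}-\Phi(Q_n)\big).$$

Let $\mathbb E=\int E_u\,du$. The constants in the next two results depend only on $(k,B,\kappa,\gamma,R)$.

**Lemma 1.** *Let $h\ge0$ be continuous and supported on $[-R-1,R+1]$, with $\int h\le2R+2$. Let $H\ge0$ be a continuously differentiable function of $u$. Both may depend on $\mathcal H_n$, and $h$, $H$, $\nabla H$ are uniformly bounded. Then*

$$\big|\mathbb E[\mathbf 1_{\mathcal E_n}H\{h(Z_n)-\Phi h\}]\big|\le C\,\mathbb E\Big[\mathbf 1_{\mathcal E_n}\frac{|\partial_{v_n}H|}{\sigma_n}\Big]+Cn^{-\gamma/2}\big(\|H\|_\infty+\mathbb E[\mathbf 1_{\mathcal E_n}Hh(Z_n)]\big).$$

The lemma says that $Z_n$ stays nearly normal after reweighting by anything that varies slowly with $u$. Errors at much earlier horizons are of this kind, because they rest on less information. We therefore take $H$ to be the exponential of the accumulated past error.

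**Theorem 1.** *Under Assumption 1, the following hold for every algorithm and every choice of $(v_n,Q_n)$.*

*(a) For every window and every $\delta\in(0,1]$,*

$$\int P_u\big(|\langle\xi\rangle_{T_0,T}|>\delta\big)\,du\le Ce^{-c\delta^2\Lambda}.$$

*(b) For almost every $u$, $\xi_n\rightsquigarrow0$ with $P_u$-probability one.*

*(c) For every $\delta\in(0,1]$,*

$$\dim\Big\{u:\limsup_{T\to\infty}|E_u\langle\xi\rangle_{0,T}|>\delta\Big\}\le k-c\delta^2.$$

Parts (b) and (c) are frequentist statements. In (b), the environment is fixed and the average is taken along a single run.

### An illustration: least squares

**Assumption 2.** $|Y|\le1$, $\|z\|_2\le1$, and $\mathrm{Var}(Y\mid X,A)$ is bounded away from zero.

**Assumption 3.** Almost surely there are $\kappa,\gamma>0$, possibly random, such that $I_d+\Gamma_m\preceq\kappa(m/n)^\gamma\Gamma_n$ for all $1\le m\le n$ and all large $n$.

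Assumption 3 asks for growth and allows non-convergence. It holds if $\liminf\lambda_{\min}(\Gamma_n)/n>0$. It also permits vanishing exploration, such as arm counts of orders $n^{\gamma_a}$ with different $\gamma_a>0$. It excludes arms pulled only $O(\log n)$ times.

Use the $d$-dimensional family (1) with $b=0$ and $r=y\,z(x,a)$. The least squares estimator then satisfies $\hat\theta_n-\theta_n^{\rm on}=\Gamma_n^{-1}S_n(u)$ exactly, whatever the regression function. For a nonzero $\mathcal H_n$-measurable contrast $\eta_n$, put

$$\mathrm{se}_n^2=\eta_n^\top\Gamma_n^{-1}J_n(u)\Gamma_n^{-1}\eta_n.$$

The sandwich estimate $\widehat{\mathrm{se}}_n$ replaces $J_n(u)$ by $\sum_{t\le n}z_tz_t^\top(Y_t-z_t^\top\hat\theta_n)^2$.

**Theorem 2.** *Fix any algorithm, a base environment satisfying Assumption 2, contrasts $\eta_n$, and $\mathcal H_n$-measurable closed intervals $Q_n\subset\mathbb R$. For almost every $u$ at which Assumption 3 holds, $P_u$-almost surely,*

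$$\mathbf 1\Big\{\frac{\eta_n^\top(\hat\theta_n-\theta_n^{\rm on})}{\mathrm{se}_n}\in Q_n\Big\}-\Phi(Q_n)\rightsquigarrow0,\qquad\liminf_n\frac{\widehat{\mathrm{se}}_n}{\mathrm{se}_n}\ge1.$$

*Consequently, along long windows, the frequency with which $\eta_n^\top\hat\theta_n\pm q_\alpha\widehat{\mathrm{se}}_n$ covers $\eta_n^\top\theta_n^{\rm on}$ has lower limit at least $1-\alpha$. If $\mu$ is linear in $z$ on $\{z\ne0\}$, as in a saturated model, then $\widehat{\mathrm{se}}_n/\mathrm{se}_n\to1$ and the frequency tends to $1-\alpha$.*

The sandwich is conservative under misspecification for the same reason as in a fixed design: the residuals contain the approximation error. The contrast may be selected from the data, for example as the arm with the largest estimate.

The average over horizons is needed only when the law of the design oscillates in $u$ nearly as fast as it can. For a polynomial $G$ and $u'\in[0,1]^d$, let

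$$\bar G_n(u)=E_u\,G\big(\Gamma_n/n,\ J_n(u')/n\big).$$

Every algorithm satisfies $\|\nabla\bar G_n\|_2=O(n^{1/2})$.

**Proposition 1.** *In the setting of Theorem 2, let $\eta_n=\eta$ be fixed. Suppose that for each $u$ there is $c>0$ with $P_u(\Gamma_n\succeq cnI_d)\to1$. Suppose also that, for some $\beta\in[0,1)$ and all $G$ and $u'$,*

$$\int\|\nabla\bar G_n\|_2\,du=O(n^{\beta/2}).$$

*Then $\eta^\top(\hat\theta_n-\theta_n^{\rm on})/\mathrm{se}_n\overset d\to N(0,1)$ for every $u$ outside a set of dimension at most $d-1+\beta$.*

For example, consider the mean of one arm in a bandit without contexts, so that $d=1$. Suppose the arm is sampled at a linear rate and that raising its rewards never lowers its count, the monotonicity studied by Shin, Ramdas and Rinaldo (2019). The moments of the count are then monotone in $u$, so $\beta=0$. The ordinary central limit theorem holds outside a set of dimension zero.

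## 4 Efficient Off-Policy Inference

We now return to $\theta^\star$. Let $\bar\pi_n=n^{-1}\sum_{t\le n}\pi_t$ be the realized average policy, and let $g=E[\dot m_{\theta^\star}\mid X,A]$. Given estimates $\hat\pi_n$ and $\hat g_n$ fitted on the whole log, define

$$\hat f_\theta(x,a,y)=\frac{\pi_e(a\mid x)}{\hat\pi_n(a\mid x)}\{\dot m_\theta(x,a,y)-\hat g_n(x,a)\}+\sum_{a'}\pi_e(a'\mid x)\hat g_n(x,a').$$

Let $\hat\theta_n\in\Theta$ satisfy $n^{-1}\sum_{t\le n}\hat f_{\hat\theta_n}(O_t)=o_p(n^{-1/2})$. For a fixed contrast $\eta$, put

$$\hat M=\frac1n\sum_{t\le n}\Big(\frac{\pi_e}{\hat\pi_n}\ddot m_{\hat\theta_n}\Big)(O_t),\qquad\widehat{\mathrm{se}}_n^2=\frac1{n^2}\sum_{t\le n}\big\{\eta^\top\hat M^{-1}\hat f_{\hat\theta_n}(O_t)\big\}^2.$$

This is the textbook doubly robust analysis for i.i.d. data. For several fixed logging policies, the efficiency of pooling the propensities is due to Kallus, Saito and Uehara (2021).

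**Assumption 4.** $\Theta$ is compact and convex. The functions $\dot m_\theta$ and $\ddot m_\theta$ are uniformly bounded and uniformly Lipschitz in $\theta$. The point $\theta^\star$ is interior and is the only zero of $P^{\pi_e}\dot m_\theta$, and $M=P^{\pi_e}\ddot m_{\theta^\star}$ is invertible. With $\psi=\eta^\top M^{-1}\dot m_{\theta^\star}$, the quantity

$$V(\pi)=E\sum_a\frac{\pi_e(a\mid X)^2}{\pi(a\mid X)}\mathrm{Var}(\psi\mid X,a)+\mathrm{Var}\Big(\sum_a\pi_e(a\mid X)E[\psi\mid X,a]\Big)$$

is positive at $\pi\equiv1$.

These are regularity conditions on the working model, which may be misspecified. The function $V(\pi)$ is the semiparametric efficiency bound for i.i.d. data logged by $\pi$.

**Assumption 5.** For some $\epsilon>0$, $\bar\pi_n\ge\epsilon$ with probability tending to one. The estimates lie in fixed, uniformly bounded classes, $\hat\pi_n\in\Pi$ and $\hat g_n\in\mathcal G$, with finite bracketing integrals in $L_2(P^\circ)$. Members of $\Pi$ take values in $[\epsilon,1]$. Both $\|\hat\pi_n-\bar\pi_n\|$ and $\|\hat g_n-g\|$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$.

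Only the average policy needs overlap, so each $\pi_t$ may be deterministic. With finitely many contexts, clipped empirical frequencies and cell means at a consistent pilot estimate satisfy the conditions on the estimates, and no propensities need be logged. If the policies are known and $\bar\pi_n\in\Pi$, one can take $\hat\pi_n=\bar\pi_n$, and then $\hat g_n$ needs no rate.

**Theorem 3.** *Fix any algorithm, any rich family, and any $\mathcal H_n$-measurable closed intervals $\mathcal I_n$. Let $\mathcal N_n$ be the normal distribution with mean $\eta^\top\hat\theta_n$ and variance $\widehat{\mathrm{se}}_n^2$. For almost every $u$ at which Assumptions 4 and 5 hold,*

$$n\,\widehat{\mathrm{se}}_n^2-V(\bar\pi_n)\to0\qquad\text{and}\qquad\mathbf 1\{\eta^\top\theta^\star\in\mathcal I_n\}-\mathcal N_n(\mathcal I_n)\rightsquigarrow0$$

*in $P_u$-probability.*

The theorem determines the coverage of every interval procedure, so it gives validity and optimality together. Let $\mathcal W_n$ be the Wald interval $\eta^\top\hat\theta_n\pm q_\alpha\widehat{\mathrm{se}}_n$.

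**Corollary 1.** *Each of the following holds for almost every $u$ at which Assumptions 4 and 5 hold. The null set may depend on the rule or competitor considered.*

*(a) For any $\mathcal H_n$-measurable reporting rule $\iota_n\in\{0,1\}$,*

$$\iota_n\big(\mathbf 1\{\eta^\top\theta^\star\in\mathcal W_n\}-(1-\alpha)\big)\rightsquigarrow0\quad\text{in probability}.$$

*In particular, $P_u(\eta^\top\theta^\star\in\mathcal W_n)\rightsquigarrow1-\alpha$.*

*(b) If $\eta^\top(\hat\theta_n-\theta^\star)/\widehat{\mathrm{se}}_n$ has a limit law, that law is $N(0,1)$. In all cases, it converges to $N(0,1)$ at an independent random horizon drawn from a long window with probabilities proportional to $1/n$.*

*(c) If intervals $\mathcal I_n$ satisfy $\liminf_nP_u(\eta^\top\theta^\star\in\mathcal I_n)\ge1-\alpha$, then along long windows*

$$\liminf_{T\to\infty}\Big\langle E_u\frac{\mathrm{length}(\mathcal I_n)}{\mathrm{length}(\mathcal W_n)}\Big\rangle_{T_0,T}\ge1.$$

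Part (c) puts no regularity condition on the competitor, which may use full knowledge of the algorithm.

The gain over per-round stabilization can be arbitrarily large. Let the target be the mean of arm 1, whose outcome has variance $\sigma^2$ and is independent of a uniform binary context. Suppose the policy pulls arm 1 with probability $\epsilon$ in one context and $1-\epsilon$ in the other, swapping the contexts every round. Then $V(\pi_t)=\sigma^2/\{2\epsilon(1-\epsilon)\}$ for every $t$, and this is the asymptotic variance of the stabilized estimator. In contrast, $V(\bar\pi_n)\to2\sigma^2$.

## 5 Sharpness

Both results in this section use two arms, no contexts, and propensities in $[1/4,3/4]$. The target is the mean $\theta$ of arm 1.

**Theorem 4.** *Let arm 1 be Bernoulli$(\theta)$, and let $c_n(\theta)$ be the coverage probability of the Wald interval around its sample mean. For each $\alpha\in(0,1)$ there is one algorithm with all of the following properties.*

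*(a) The sequence $c_n(\theta)$ does not converge for any $\theta\in(0,1)$.*

*(b) For every $\ell>0$ and almost every $\theta$, the average of $c_n(\theta)$ over the window $(T/(\log T)^\ell,T]$ does not tend to $1-\alpha$.*

*(c) For all small $\delta>0$, the set of $\theta$ with $\lim_T\langle c(\theta)\rangle_{0,T}<1-\alpha-\delta$ has dimension at least $1-C\delta^2$.*

Part (a) shows that some averaging is necessary. Part (b) shows that the definition of a long window is exact, an effect of the type found by Erdős and Rényi (1970). Part (c) matches Theorem 1(c) up to the constant, and shows that the exceptional null set can have full dimension.

Almost-everywhere validity also depends on the estimator. Let $\hat\mu_{t-1}$ be the running mean of arm 1, and consider the per-round augmented scores

$$\tilde Y_t=\hat\mu_{t-1}+\frac{\mathbf 1\{A_t=1\}}{\pi_t(1)}(Y_t-\hat\mu_{t-1}).$$

**Proposition 2.** *There is an algorithm, and for each $\alpha$ a constant $\delta_0>0$, such that the usual $t$-interval computed from $\tilde Y_1,\dots,\tilde Y_n$ has coverage probability $\rightsquigarrow1-\alpha-\delta_0$ in every environment where arm 1 has bounded, nonconstant outcomes.*

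Per-round weights add a component to the estimation error that the algorithm can observe without knowing the environment. The algorithm can therefore react to it everywhere, and variance stabilization is a repair for this defect. To first order, the error of the pooled estimator is a likelihood score, which has no such component in almost every environment.

## 6 Conclusion

Non-convergence of the policy cannot make classical inference persistently miscalibrated on a set of environments of positive measure. In the same sense, the efficiency bound after an arbitrary algorithm is the i.i.d. bound at its realized average policy. Two limitations remain.

**Uniformity.** Our guarantees are not uniform in the environment, and their general rate is logarithmic. Theorem 4 shows that this cannot be avoided. Ties may be exceptional, so stabilized methods remain appropriate for testing exact equality of arms at a prescribed horizon.

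**Slow exploration.** Theorem 2 requires polynomial growth of information, and Theorem 3 requires overlap of the average policy. We have not treated logarithmic exploration, or off-policy targets whose average propensities vanish.

## Appendix A Preliminaries

We assume the usual measurability of suprema over function classes. Write $P_t$ for the conditional law of $O_t$ given $\mathcal H_{t-1}$, and put $\mathbb G_nf=n^{-1/2}\sum_{t\le n}\{f(O_t)-P_tf\}$. In every environment of a family (1), $P_t\le CP^\circ$.

**Fact 1** (van Handel, 2011, Theorem A.4, with the same brackets in every round). *Suppose $P_t\le CP^\circ$. Let $\mathcal F$ be uniformly bounded, with $\sup_{\mathcal F}\|f\|\le\delta$ and $L_2(P^\circ)$ bracketing numbers $N(\cdot)$. With probability at least $1-2e^{-x}$,*

$$\sup_{\mathcal F}\mathbb G_nf\le C'\Big\{\int_0^\delta\sqrt{\log N(s)}\,ds+\delta\sqrt x+\frac{\log N(\delta)+x}{\sqrt n}\Big\},$$

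*where $C'$ depends only on $C$ and the uniform bound.*

It follows that, on a bounded class with finite bracketing integral, $\mathbb G_n$ is uniformly $O_p(1)$ and asymptotically equicontinuous in $\|\cdot\|$.

**Fact 2** (Billingsley, 1965). *If the base-4 digits of $\theta$ are i.i.d. with entropy $h_0$, then every Borel set of positive probability has dimension at least $h_0/\log4$.*

We also need two elementary bounds for finite $k$. The density ratio of either factor in (1) between $u$ and $u'$ lies within $e^{\pm2B\|u-u'\|_\infty}$. A variance is a minimum of second moments, so

$$J_n(u)\preceq e^{2B\|u-u'\|_\infty}J_n(u'),\qquad J_n(u)\preceq B^2nI_k.\tag{2}$$

On $\mathcal E_n$ this gives $\sigma_n(u)\ge cn^{\gamma/2}$, and $|\partial_v\log\sigma_n|\le B$ for all unit vectors $v$. The likelihood ratio of one round has conditional mean one and lies within $C\|u-u'\|_2$ of one. Hence

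$$E_{u'}\big[\{L_n(u)/L_n(u')\}^2\big]\le\exp(Cn\|u-u'\|_2^2).\tag{3}$$

## Appendix B Deferred Proofs

### B.1 Proof of Lemma 1

Let

$$f(s)=e^{s^2/2}\int_{-\infty}^s\{h(x)-\Phi h\}e^{-x^2/2}dx,$$

which solves Stein's equation $f'-sf=h-\Phi h$. On $|s|\le R+1$, the definition gives $|f|\le C$, and the equation gives $|sf'|\le C(1+h)$. Outside this range, $f(s)=\mathrm{sign}(s)\,(\Phi h)\,\mathcal M(|s|)$, where Mills' ratio satisfies $s/(1+s^2)\le\mathcal M(s)\le1/s$. The same bounds therefore hold on all of $\mathbb R$.

Fix a history in $\mathcal E_n$, drop the index $n$, and put $\tau=\partial_v\log\sigma$. Then $\partial_vL=\sigma ZL$ and $\partial_vZ=-\sigma-\tau Z$. Therefore

$$\partial_v\Big(\frac{f(Z)HL}{\sigma}\Big)=L\Big[-H\{h(Z)-\Phi h\}+\frac{f(Z)\,\partial_vH}{\sigma}-\frac{\tau H\{Zf'(Z)+f(Z)\}}{\sigma}\Big].$$

Integrate over $u\in[0,1]^k$, and then over histories in $\mathcal E_n$ under $P_0$. By the divergence theorem, the left side becomes an integral over the faces of the cube. Since $E_0L_n(u)=1$ and $\sigma\ge cn^{\gamma/2}$, its absolute value is at most $Cn^{-\gamma/2}\|H\|_\infty$. The bounds on $f$, $sf'$ and $\tau$ control the last two terms on the right, which gives the claim. ∎

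### B.2 Proof of Theorem 1

**Smoothing.** Take a nonincreasing $C^1$ function $\chi$ with $\chi(0)=1$, $\chi'(0)=0$, and $\chi=0$ on $[1,\infty)$. For $\varepsilon\in(0,1]$, let $h_n(s)=\chi(\mathrm{dist}(s,Q_n)/\varepsilon)$. Set $h_n\equiv0$ if $Q_n$ is empty or $\mathcal E_n$ fails. Both $h_n$ and $|h_n'|$ satisfy the conditions of Lemma 1. No constant below depends on $\varepsilon$.

Choose $n_0$ so that the factor $Cn^{-\gamma/2}$ in Lemma 1 is at most $1/2$ for $n\ge n_0$. Earlier horizons change $\sum\xi_n/n$ by at most a constant, so we may assume $T_0\ge n_0$. For $|\lambda|\le\gamma/8$ and $n>T_0$, define

$$H_n=\exp\Big(\lambda\sum_{T_0<m<n}\frac{h_m(Z_m)-\Phi h_m}{m}\Big),\qquad a_n=\mathbb EH_n,\qquad D_n=\mathbb E\Big[\mathbf 1_{\mathcal E_n}\frac{|\partial_{v_n}H_n|}{\sigma_n}\Big].$$

Each numerator in the sum lies in $[-1,1]$. Hence $n^{-|\lambda|}\le H_n\le n^{|\lambda|}$, and for $T_0<m\le n$,

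$$(H_n/H_m)^{\pm1}\le e\,(n/m)^{\gamma/8},\qquad n^{-\gamma/2}\|H_n\|_\infty\le n^{-\gamma/4}a_n.\tag{4}$$

Apply Lemma 1 at horizon $m$ with $h=|h_m'|$ and $H=H_m$, and absorb the last term into the left side. This gives

$$\mathbb E\big[H_m|h_m'(Z_m)|\big]\le C(a_m+D_m).\tag{5}$$

**Past errors vary slowly.** For $m<n$,

$$\partial_{v_n}Z_m=-\frac{v_m^\top J_m(u)v_n}{\sigma_m}-Z_m\,\partial_{v_n}\log\sigma_m.$$

If $h_m'(Z_m)\ne0$, then $|Z_m|\le R+1$. In that case Cauchy–Schwarz, (2) and the definition of $\mathcal E_n$ give, on $\mathcal E_n$,

$$|\partial_{v_n}Z_m|\le\{v_n^\top J_m(u)v_n\}^{1/2}+C\le C(m/n)^{\gamma/2}\sigma_n.$$

The quantity $\Phi h_m$ does not depend on $u$. Differentiating $H_n$ and using (4) and (5), we obtain

$$D_n\le C|\lambda|\sum_{T_0<m<n}\frac{(m/n)^{\gamma/2}}m\,\mathbb E\big[H_n|h_m'(Z_m)|\big]\le C|\lambda|\sum_{T_0<m<n}\frac{(m/n)^{3\gamma/8}}m(a_m+D_m).$$

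Suppose $D_m\le a_m$ for all $m<n$. By (4), $a_m\le e(n/m)^{\gamma/8}a_n$, and $\sum_{m<n}m^{-1}(m/n)^{\gamma/4}\le4/\gamma$. Hence

$$D_n\le C_1|\lambda|a_n.\tag{6}$$

For $|\lambda|\le\lambda_0=\min(\gamma/8,1/C_1)$, this closes an induction that starts from $D_{T_0+1}=0$. So (6) holds for all $n>T_0$.

**Part (a).** Lemma 1 with $h=h_n$, together with (4) and (6), gives

$$\big|\mathbb E[H_n\{h_n(Z_n)-\Phi h_n\}]\big|\le C(|\lambda|+n^{-\gamma/4})a_n.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$a_{n+1}\le a_n\big(1+C\lambda^2/n+Cn^{-1-\gamma/4}\big).$$

Multiply over $T_0<n\le T$ and let $\varepsilon\to0$. Because $h_n\to\mathbf 1_{\mathcal E_n}\mathbf 1_{Q_n}$ pointwise, dominated convergence yields

$$\mathbb E\exp\big(\lambda\Lambda\langle\xi\rangle_{T_0,T}\big)\le C\exp(C_2\lambda^2\Lambda),\qquad|\lambda|\le\lambda_0.$$

Markov's inequality with $\lambda=\pm\delta\min\{\lambda_0,1/(2C_2)\}$ proves (a).

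**Part (b).** The window $(2^i,2^j]$ has $\Lambda\ge(j-i)/2$. For fixed $\delta$ and a large enough $C_\delta$, the bound in (a) is therefore summable over all pairs with $j-i\ge C_\delta\log j$. By Borel–Cantelli, only finitely many of these windows have $|\langle\xi\rangle|>\delta$, almost surely under $\mathbb E$.

Any window differs from a dyadic one by horizons of total weight at most 2. Along a long sequence, these dyadic windows eventually satisfy $j-i\ge C_\delta\log j$. Take a sequence $\delta\to0$ and apply Fubini's theorem.

**Part (c).** For a closed interval $Q$ and $\delta>0$, let $Q^{\delta}$ and $Q^{-\delta}$ be $Q$ enlarged and shrunk by $\delta$ at each end. Their normal probabilities differ from $\Phi(Q)$ by at most $\delta$.

Fix $T$ and suppose $E_u\langle\xi\rangle_{0,T}>\delta$. Then $P_u(\langle\xi\rangle_{0,T}>\delta/2)\ge\delta/2$. By (2) and Cauchy–Schwarz, on $\mathcal E_n$,

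$$|Z_n(u')-Z_n(u)|\le C\big(\sqrt n+\min\{|Z_n(u)|,|Z_n(u')|\}\big)\|u-u'\|_2.$$

Let $\xi_n^+$ be the error for the intervals $Q_n^{\delta/4}$, and let $\rho_T=c\delta/\sqrt T$ with $c$ small. If $\|u'-u\|_2\le\rho_T$, then $\xi_n^+(u')\ge\xi_n(u)-\delta/4$ for all $n\le T$. By (3) and Cauchy–Schwarz,

$$P_{u'}\big(\langle\xi^+\rangle_{0,T}>\delta/4\big)\ge c\delta^2.$$

By (a), the points $u'$ with this property have measure at most $C_\delta T^{-c\delta^2}$. A maximal $\rho_T$-separated set then shows that $\{u:E_u\langle\xi\rangle_{0,T}>\delta\}$ is covered by $C_\delta T^{k/2-c\delta^2}$ balls of radius $\rho_T$. The opposite sign is handled with $Q_n^{-\delta/4}$.

Every point of the set in (c) lies in these covers for infinitely many dyadic $T$. The sum of $T^{k/2-c\delta^2}\rho_T^{\,s}$ over dyadic $T$ is finite for $s>k-2c\delta^2$, which proves (c). ∎

**Unbounded intervals.** Part (b) remains true for arbitrary closed intervals $Q_n$. Replacing $Q_n$ by $Q_n\cap[-R,R]$ changes $\xi_n$ by at most

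$$\mathbf 1_{\mathcal E_n}\mathbf 1\{|Z_n|>R\}+\Phi([-R,R]^c).$$

By (b) for the constant interval $[-R,R]$, the window averages of this bound have upper limit at most $2\Phi([-R,R]^c)$. Now let $R\to\infty$ through the integers. We use this extension below.

### B.3 Proof of Theorem 2

With $v_n$ proportional to $\Gamma_n^{-1}\eta_n$, the standardized error equals $Z_n(u)$. Assumption 2 gives $c\Gamma_n\preceq J_n(0)\preceq\Gamma_n$. By Assumption 3, $\mathcal E_n$ then holds for all large $n$, for some integer $\kappa$ and rational $\gamma$. Theorem 1(b), applied to these countably many pairs, proves the first claim.

For the standard error, put

$$\varepsilon_t=Y_t-\mu(X_t,A_t),\qquad \nu_t=\mathrm{Var}_u(Y_t\mid X_t,A_t),\qquad e_t(\theta)=\mu(X_t,A_t)-z_t^\top\theta.$$

Let $(w_t,\zeta_t)$ be any of the pairs

$$\big((v^\top z_t)^2,\ \varepsilon_t^2-\nu_t\big),\qquad\big((v^\top z_t)^2e_t(\theta),\ \varepsilon_t\big),\qquad\big(v^\top z_t,\ \varepsilon_t\big).$$

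Given $(\mathcal H_{t-1},X_t,A_t)$, the weight $w_t$ is fixed and $\zeta_t$ is centered, with $|\zeta_t|\le4$. By Hoeffding's lemma, $\exp(\lambda\sum w_t\zeta_t-8\lambda^2\sum w_t^2)$ is a supermartingale. Take $\lambda=\pm\delta/8$, apply a union bound over an $n^{-4}$-net of $\{\|v\|_2=1,\ \|\theta\|_2\le n\}$, and use Borel–Cantelli. Almost surely, for all large $n$ and all $(v,\theta)$ in this set,

$$\Big|\sum_{t\le n}w_t\zeta_t\Big|\le\delta\sum_{t\le n}w_t^2+C_\delta\log n.\tag{7}$$

Since $\hat\theta_n^\top\Gamma_n\hat\theta_n\le n$, we eventually have $\|\hat\theta_n\|_2\le n$. Also $\lambda_{\min}(\Gamma_n)/\log n\to\infty$. Expanding the squared residuals and applying (7) with $\delta\to0$ gives

$$\sum_{t\le n}(v_n^\top z_t)^2(Y_t-z_t^\top\hat\theta_n)^2=(1+o(1))\sum_{t\le n}(v_n^\top z_t)^2\{\nu_t+e_t(\hat\theta_n)^2\}.$$

Thus $\liminf\widehat{\mathrm{se}}_n/\mathrm{se}_n\ge1$.

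If $\mu=z^\top\theta_0$ on $\{z\ne0\}$, apply (7) to the third pair with $v$ proportional to $\hat\theta_n-\theta_0$. Its left side is then $\|\hat\theta_n-\theta_0\|_2\,v^\top\Gamma_nv$, so $\hat\theta_n\to\theta_0$ and the ratio of standard errors tends to one. The coverage statements follow from the first claim with $Q_n=[-q,q]$ for rational $q$. ∎

### B.4 Proof of Proposition 1

Since $\nabla\bar G_n=E_u[GS_n(u)]$, the function $\bar G_n$ is $C\sqrt n$-Lipschitz. Fix a monomial $G$, rational vectors $u'$ and $w$, a rational $\delta>0$, and a closed rational cube inside $(0,1)^d$. Let $\mathcal U_n$ be the set of $u$ in this cube with

$$|\bar G_n(u+w/\sqrt n)-\bar G_n(u)|>\delta.$$

The difference exceeds $\delta/2$ on a ball of radius $c\delta/\sqrt n$ around each such point, and its integral is $O(n^{(\beta-1)/2})$. Hence $\mathcal U_n$ is covered by $O(n^{(d-1+\beta)/2})$ such balls.

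Put $n_i=\lceil e^{\sqrt i}\rceil$. Since $\sum_in_i^{-s}<\infty$ for every $s>0$, the set $\limsup_i\mathcal U_{n_i}$ has dimension at most $d-1+\beta$. Discard these countably many sets and the boundary of $[0,1]^d$.

Fix a remaining $u$. Along $n_i$ the differences above tend to zero, and by (2) this extends to $u'=u$. Take any further subsequence along which

$$\big(S_n(u)/\sqrt n,\ \Gamma_n/n,\ J_n(u)/n\big)\overset d\to(\Delta,\Gamma,J).$$

The ratios $L_n(u+w/\sqrt n)/L_n(u)$ converge jointly to $\exp(w^\top\Delta-w^\top Jw/2)$ and are uniformly integrable by (3). Therefore

$$E\big[G(\Gamma,J)\,e^{w^\top\Delta-w^\top Jw/2}\big]=E\,G(\Gamma,J)$$

for all monomials $G$ and rational $w$. As $(\Gamma,J)$ is bounded, this shows that $\Delta$ is $N(0,J)$ given $(\Gamma,J)$. This last step is the classical criterion for mixed normality. Thus $Z_{n_i}\overset d\to N(0,1)$. Finally, $n_{i+1}/n_i\to1$ implies $Z_n-Z_{n_i}=o_p(1)$ for $n_i\le n<n_{i+1}$. ∎

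### B.5 Proof of Theorem 3

**Linearization.** Fix $u$ satisfying the assumptions, and write $\bar P_n=n^{-1}\sum_{t\le n}P_t=P_u^{\bar\pi_n}$. All function classes below are bounded Lipschitz combinations of $\Pi$, $\mathcal G\cup\{g\}$ and Lipschitz parametric classes, so Fact 1 applies. Direct calculation gives

$$\bar P_n\hat f_\theta=P_u^{\pi_e}\dot m_\theta+P_u^{\pi_e}\big[(\bar\pi_n/\hat\pi_n-1)(\dot m_\theta-\hat g_n)\big].$$

After conditioning on $(X,A)$, the second term is bounded in norm by

$$C\|\hat\pi_n-\bar\pi_n\|\big(\|\theta-\theta^\star\|_2+\|\hat g_n-g\|\big).$$

The estimating function therefore converges uniformly to $P_u^{\pi_e}\dot m_\theta$, and $\hat\theta_n$ is consistent. For $\pi\in\Pi$ define

$$\varphi_\pi=-\eta^\top M^{-1}\Big\{\frac{\pi_e}{\pi}(\dot m_{\theta^\star}-g)+\sum_a\pi_e(a\mid X)g(X,a)\Big\}.$$

A Taylor expansion of $P_u^{\pi_e}\dot m_\theta$, the product rate and equicontinuity give

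$$\sqrt n\,\eta^\top(\hat\theta_n-\theta^\star)=\mathbb G_n\varphi_{\hat\pi_n}+o_p(1).$$

The uniform law of large numbers implied by Fact 1 gives $\hat M\to M$ in probability and

$$n\,\widehat{\mathrm{se}}_n^2=\bar P_n\varphi_{\hat\pi_n}^2+o_p(1)=V(\bar\pi_n)+o_p(1).$$

This proves the first claim. Since $V(\bar\pi_n)\ge V(1)>0$,

$$W_n:=\frac{\eta^\top(\hat\theta_n-\theta^\star)}{\widehat{\mathrm{se}}_n}=\frac{\mathbb G_n\varphi_{\hat\pi_n}}{(\bar P_n\varphi_{\hat\pi_n}^2)^{1/2}}+o_p(1).\tag{8}$$

**The null set.** Let $Q_n=(\eta^\top\hat\theta_n-\mathcal I_n)/\widehat{\mathrm{se}}_n$, taken to be empty if $\widehat{\mathrm{se}}_n$ is zero or undefined. This interval depends only on the data. We must show that $\mathbf 1\{W_n\in Q_n\}-\Phi(Q_n)\rightsquigarrow0$ in probability.

For each integer $l$, fix a finite partition of $\Pi$ into sets of diameter at most $1/l$. A *rule* consists of a value of $l$, a finite $k'$, and a nonzero vector $w_i\in\mathbb Q^{k'}$ for each piece $i$. It sets $v_n=w_i/\|w_i\|_2$ when $\hat\pi_n$ lies in piece $i$. There are countably many rules.

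For each rule, freeze the coordinates of $u$ beyond $k'$, absorb them into the base environment, and apply Theorem 1(b) with $\gamma=1$. By Fubini's theorem, outside one null set of $u$,

$$\mathbf 1_{\mathcal E_n}\big(\mathbf 1\{Z_n\in Q_n^{\pm\delta}\}-\Phi(Q_n^{\pm\delta})\big)\rightsquigarrow0\quad P_u\text{-a.s.}\tag{9}$$

holds for all rules, all integers $\kappa$ and all rational $\delta>0$.

**Approximation by scores.** Fix $u$ outside this null set, and a rational $\delta>0$. Each $\varphi_\pi$ is the sum of a centered function of $X$ and a function centered given $(X,A)$. Because the family is rich and $P_u^\circ$ is boundedly equivalent to $P^\circ$, rational combinations $w^\top s_u$ of finitely many scores are dense among such functions. Also $\|\varphi_\pi-\varphi_{\pi'}\|\le C\|\pi-\pi'\|$.

First choose $l$ large, and pick a representative $\pi^{(i)}$ of each piece. By equicontinuity, replacing $\hat\pi_n$ by its representative changes (8) by an arbitrarily small amount in probability. Next choose $w_i$ with $\|\varphi_{\pi^{(i)}}-w_i^\top s_u\|$ small. There are finitely many pieces, and

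$$E_u(\mathbb G_nf)^2\le C\|f\|^2,\qquad \bar P_nf^2\le C\|f\|^2,$$

so this second replacement also has an arbitrarily small effect. Finally,

$$w_i^\top S_n(u)=\sqrt n\,\mathbb G_n(w_i^\top s_u),\qquad w_i^\top J_n(u)w_i/n=\bar P_n(w_i^\top s_u)^2+o_p(1).$$

Hence some rule satisfies $\limsup_nP_u(|W_n-Z_n|>\delta)\le\delta$, and has $\sigma_n^2\ge cn$ with probability tending to one. By (2), $P_u(\mathcal E_n)\to1$ for large $\kappa$.

When $|W_n-Z_n|\le\delta$,

$$\mathbf 1\{Z_n\in Q_n^{-\delta}\}\le\mathbf 1\{W_n\in Q_n\}\le\mathbf 1\{Z_n\in Q_n^{\delta}\}.$$

Together with (9), this gives

$$\limsup_{T\to\infty}E_u\big|\langle\mathbf 1\{W_n\in Q_n\}-\Phi(Q_n)\rangle_{T_0,T}\big|\le C\delta$$

along every long sequence, with an absolute constant $C$. Let $\delta\to0$. ∎

### B.6 Proof of Corollary 1

For (a), apply Theorem 3 with $\mathcal I_n=\mathcal W_n$ when $\iota_n=1$ and $\mathcal I_n=\emptyset$ otherwise. The averages are bounded, so we may take expectations.

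For (b), half-lines give $P_u(W_n\le x)\rightsquigarrow\Phi((-\infty,x])$ for all rational $x$. This identifies any limit law, and it is exactly the statement about random horizons.

For (c), let $\varrho_n$ be the ratio of lengths and put $F(x)=\Phi([-q_\alpha x,q_\alpha x])$. A centered interval has the largest normal probability for its length, so $\mathcal N_n(\mathcal I_n)\le F(\varrho_n)$. The function $F$ is concave and strictly increasing on $[0,\infty)$. Theorem 3 and Jensen's inequality give

$$F(1)=1-\alpha\le F\big(\langle E_u\varrho_n\rangle_{T_0,T}\big)+o(1),$$

which proves the claim. ∎

### B.7 Proof of Theorem 4

**The algorithm.** Let $t_j=16^j$, and fix an integer $j_0$ with $4^{j_0}>\sqrt8\,q_\alpha$. Until time $t_1$, pull arm 1 with probability $1/2$. At time $t_j$, let $\bar Y_j$ be the mean of the first $t_j/8$ rewards of arm 1, or zero if there are fewer. Draw a sign $s_j=\pm1$ with probabilities

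$$\tfrac12\{1\pm\cos(2\pi4^{j-j_0}\bar Y_j)\}.$$

Pull arm 1 with probability $1/2+s_j/4$ in the first half of the epoch $(t_j,t_{j+1}]$, and with probability $1/2-s_j/4$ in the second half.

**Its coverage.** Let $n=xt_j$ with $x\in(1,16]$. The count of arm 1 is $t_j\{\nu_{s_j}(x)+o_p(1)\}$, where

$$\nu_\pm(x)=x/2\pm\min(x-1,16-x)/4\ge1/2.$$

Regard the rewards of arm 1 as an i.i.d. sequence read in order. Let $U$ and $Z_\pm$ be the standardized sums of its first $t_j/8$ and first $\lfloor t_j\nu_\pm(x)\rfloor$ terms. By Kolmogorov's maximal inequality, the Wald statistic equals $Z_{s_j}+o_p(1)$. With probability tending to one, $2\pi4^{j-j_0}\bar Y_j=\vartheta_j+\omega U$, where

$$\vartheta_j=2\pi4^{j-j_0}\theta,\qquad\omega=2\pi4^{-j_0}\sqrt{8\theta(1-\theta)}<\pi/q_\alpha.$$

By the central limit theorem, uniformly in $x$,

$$c_n(\theta)=\sum_\pm\tfrac12E\big[\{1\pm\cos(\vartheta_j+\omega U)\}\mathbf 1\{|Z_\pm|\le q_\alpha\}\big]+o(1),$$

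where now $(U,Z_\pm)$ is standard bivariate normal with correlation $\rho_\pm=(8\nu_\pm)^{-1/2}$. On expanding the cosine, the terms in $\sin(\omega U)$ vanish by symmetry. Conditioning on $Z_\pm$ gives

$$E[\cos(\omega U)\mathbf 1\{|Z_\pm|\le q_\alpha\}]=e^{-\omega^2/2}\Upsilon(\omega\rho_\pm),\qquad\Upsilon(s)=e^{s^2/2}\int_{-q_\alpha}^{q_\alpha}\cos(sy)\phi(y)\,dy.$$

The derivative $\Upsilon'(s)=2e^{s^2/2}\phi(q_\alpha)\sin(sq_\alpha)$ is positive on $(0,\pi/q_\alpha)$. Hence

$$c_n(\theta)=1-\alpha-a(x,\theta)\cos\vartheta_j+o(1),\tag{10}$$

where $a=\frac12e^{-\omega^2/2}\{\Upsilon(\omega\rho_-)-\Upsilon(\omega\rho_+)\}$. This function is continuous, positive for $1<x<16$, and zero at $x=16$. The logarithmic average of the coverage over epoch $j$ is therefore

$$1-\alpha-\bar a(\theta)\cos\vartheta_j+o(1),\tag{11}$$

with $\bar a$ positive and continuous on $(0,1)$.

**Part (a).** By (10), the coverage tends to $1-\alpha$ along $n=t_j$. Convergence along $n=8t_j$ to the same limit would force $\cos\vartheta_j\to0$. But then $\cos\vartheta_{j+1}=\cos4\vartheta_j\to1$, a contradiction.

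**Part (b).** For $T=t_J$, the window consists of $w$ whole epochs and at most one partial epoch, with $w\sim\ell\log J/\log16$. Let $\theta$ be uniform, and attach to epoch $j$ its base-4 digit in position $j-j_0+1$. A sum of $\cos\vartheta_j$ over consecutive epochs is determined up to $O(1)$ by the digits of those epochs, because earlier digits have no effect and later digits have geometrically decreasing effects.

Put $w'=\min(w,\lfloor\frac12\log_4J\rfloor)$, which is of the same order as $w$. The first $w-w'$ cosines are centered and uncorrelated, with variance $1/2$. By Chebyshev's inequality, their digits force their sum to be at least $-\sqrt w-O(1)$ with probability at least $1/2$. Independently, the last $w'$ digits all vanish with probability at least $J^{-1/2}$, and then the last $w'$ cosines sum to $w'-O(1)$.

So there is an event, determined by these $w$ digits and of probability at least $J^{-1/2}/2$, on which the mean of the cosines exceeds a positive constant. For $J=i^2$ and large $i$, the digit blocks are disjoint, and the probabilities have a divergent sum. The second Borel–Cantelli lemma and (11) prove (b).

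**Part (c).** For $\beta\in(0,1)$, give the digits $0$ and $3$ probability $(1+\beta)/4$ each, and the digits $1$ and $2$ probability $(1-\beta)/4$ each. For $\theta$ with i.i.d. digits $d_i$ from this law, symmetry gives

$$E\cos(2\pi\theta)=-\prod_{i\ge1}E\cos\{2\pi(d_i-\tfrac32)4^{-i}\}\ge\frac\beta{\sqrt2}\prod_{i\ge2}\cos(3\pi4^{-i})\ge\frac\beta2.$$

By the ergodic theorem and (11), $\lim_T\langle c(\theta)\rangle_{0,T}\le1-\alpha-\bar a(\theta)\beta/2$ almost surely under this law. The interval $[1/4,3/4]$ has positive probability, and $\bar a$ is bounded below on it. The digit entropy is at least $\log4-\beta^2$. Fact 2, with $\beta$ a large multiple of $\delta$, proves (c). ∎

### B.8 Proof of Proposition 2

Let $t_j=5^j$, and split $(t_j,t_{j+1}]$ into four blocks of length $t_j$. Pull arm 1 with probability $1/2$ in the first block and $1/4$ in the second. Let $\hat U$ be the two-sample $t$-statistic comparing its rewards in these two blocks, set to zero if undefined. In the last two blocks, use the probabilities $(1/2,1/4)$ if $|\hat U|>1$, and $(1/4,1/2)$ otherwise. Round 1 uses probability $1/2$.

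Let $\sigma^2$ be the variance of arm 1, and put

$$M_n=\sum_{t\le n}\mathbf 1\{A_t=1\}(Y_t-\theta)/\pi_t(1).$$

Since $\hat\mu_t\to\theta$ and the scores are bounded,

$$\sum_{t\le n}(\tilde Y_t-\theta)=M_n+o_p(\sqrt n),$$

and their centered sum of squares is $\sigma^2\sum_{t\le n}1/\pi_t(1)+o_p(n)$.

Measure $M_n$ in units of $\sigma\sqrt{t_j}$. Whatever the earlier decisions, $\sum_{t\le t_j}1/\pi_t(1)=3t_j+O(1)$. By the martingale central limit theorem, $M_{t_j}$ converges to $N(0,3)$. The increments over the first two blocks converge to $W_1\sim N(0,2)$ and $W_2\sim N(0,4)$, independent of each other and of the past. Jointly, $\hat U$ converges to $U=(W_2-W_1)/\sqrt6$.

Let $n=xt_j$. For $x\le3$ the variance is deterministic, and the limiting coverage is $1-\alpha$. For $3<x<5$, the two schedules give variances $3x\mp\min(x-3,5-x)$. Under either schedule held fixed, the statistic is asymptotically standard normal. Its correlation with $U$ is $2/\sqrt6$ divided by the square root of that variance. Call these correlations $\rho_1>\rho_2>0$.

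Let $\Xi(\rho)=\Pr(|U|\le1,\ |Z|\le q_\alpha)$ for a standard bivariate normal pair with correlation $\rho$ and density $\phi_\rho$. The limiting coverage is

$$1-\alpha-\{\Xi(\rho_1)-\Xi(\rho_2)\}.$$

The identity $\partial_\rho\phi_\rho=\partial_x\partial_y\phi_\rho$ (Plackett, 1954) gives

$$\Xi'(\rho)=2\{\phi_\rho(1,q_\alpha)-\phi_\rho(1,-q_\alpha)\}>0\qquad\text{for }\rho>0.$$

The deficit is thus positive on $(3,5)$, continuous in $x$, and the same in every environment. Averaging it against $dx/(x\log5)$ gives $\delta_0$. ∎
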